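# How Often and When to Refresh: Tight Bounds for Mid-Training Downloads in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Federated Learning (FL), a device can reduce staleness by downloading a fresh global model in the middle of a local job. We determine what such *refreshes* are worth. Our oracle model has $m$ devices, instantaneous messages of unrestricted size, and job schedules that do not depend on the data. The benchmark is an arbitrary protocol that may refresh before every local step.

For non-IID data and arbitrary device speeds, $r$ refreshes per job at fixed geometric time slots reproduce the benchmark exactly, with slowdown $2m^{1/(r+1)}$. For IID data and identical devices, one refresh per job, taken from a menu of $r$ slots, gives slowdown $O\big(\sqrt{(r+1)(m^{1/(r+1)}-1)}\big)$. Both bounds are worst-case optimal up to absolute constants, even against adaptive slot selection. Allowing only one refresh per job therefore costs $\Theta(\sqrt m)$ on non-IID data and $\Theta(\sqrt{\log m})$ on IID data.

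We also determine, up to logarithms, the minimax time of mean-squared smooth nonconvex optimization for every size of a fixed menu. This result assumes IID data, identical devices, and a target accuracy below the noise level of one full round.

## 1 Introduction

FL trains a model on data that stays on edge devices (McMahan et al. 2017). To save uplink traffic, a device performs many local steps for each upload. In asynchronous FL, the server aggregates uploads without waiting for slower devices (Xie, Koyejo, and Gupta 2019). The global model then keeps moving during every local job, and local work becomes stale.

FedASMU (Liu et al. 2024) attacks this problem from the device side. Since the downlink is comparatively cheap, a device requests the current global model once during its job. An early request brings little new information, while a late one leaves little time to use it. FedASMU selects a personalized slot by Reinforcement Learning (RL), and its experiments favor this policy over three fixed slots.

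This design raises three questions. How much of the harm of staleness can one refresh remove? When should it occur? Does its timing have to be learned? The convergence analysis of FedASMU treats the refresh as an additional error term, so it does not answer them.

In this paper, we answer these questions in the worst case over all learning tasks, in the model of Section 3. Throughout, we write

$$\rho=m^{1/(r+1)},\qquad \Lambda_r=(r+1)(\rho-1).$$

The quantity $\Lambda_r$ decreases from $\Lambda_0=m-1$ to $\Lambda_\infty=\ln m$. Our contributions are as follows.

- **Non-IID data (Theorem 1).** Every protocol can be simulated exactly with $r$ refreshes per job and slowdown $2\rho$. On some smooth objectives, no policy with $r$ refreshes improves on this by more than a constant factor. One refresh should come after a fraction $1-1/\sqrt m$ of the job. Constant slowdown takes $\Theta(\log m)$ refreshes.
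- **IID data and identical devices (Theorem 2).** With one refresh per job and $r$ distinct slots in total, the optimal worst-case slowdown is $\Theta(\sqrt{\Lambda_r})$. It is $\Theta(m^{1/4})$ for one common slot and $\Theta(\sqrt{\log m})$ for unrestricted slots. A menu that ignores the data attains it.
- **A minimax rate (Theorem 3).** The same exponent governs standard mean-squared smooth nonconvex optimization, with IID data, identical devices and sufficiently high accuracy. In the regime of Section 5, a menu of $\log_2 m$ slots reduces the uploads needed for linear speedup by a factor of $m$, up to logarithms, compared with every synchronous method with fixed-length rounds.

Section 2 reviews related work and Section 3 defines the model. Section 4 presents the methods and theorems, Section 5 compares refresh policies, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

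Synchronous FL is usually studied in the intermittent communication model, which is a graph oracle model in the sense of Woodworth et al. (2018). Woodworth et al. (2021) settle its smooth convex IID case up to logarithms. For nonconvex losses, Murata and Suzuki (2021) and Patel et al. (2022) combine local steps with variance reduction. With $K$ steps per round, the round complexity of Patel et al. contains the term $L\Delta/(\sqrt K\epsilon^2)$, whereas their lower bound has $L\Delta/(K\epsilon^2)$. Theorem 3 shows that, in its range, the larger term is necessary without refreshes, up to a logarithm. It also shows that $r$ slots divide this term by $m^{r/(2r+2)}$, up to logarithms. Their criterion is $\mathbb E\|\nabla F\|^2\le\epsilon^2$, while ours is $\mathbb E\|\nabla F\|\le\epsilon$.

Asynchronous methods commonly discount or buffer stale uploads (Xie, Koyejo, and Gupta 2019; Nguyen et al. 2022). Tyurin and Richtárik (2023) give optimal time complexities for devices of unequal speeds, and Begunov and Tyurin (2026) identify settings where synchronous methods are nearly optimal. Our separations have a different source, since they hold for devices of equal speed. Mid-training downloads and learned synchronization policies are developed by Liu et al. (2024), in its extension arXiv:2507.06031, and by Temesgen et al. (2026). These works design particular policies. We bound what any policy can achieve.

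Several of our tools have precedents. Geometric blocks that meet online deadlines appear in online multiplication (Fischer and Stockmeyer 1974). Lemma 1 is a version of Brent's (1974) scheduling principle. Our gradient estimator builds on SPIDER (Fang et al. 2018) and nested variance reduction (Zhou, Xu, and Gu 2018). Our hard functions adapt the zero-chains of Carmon et al. (2020), together with the probabilistic chains and smoothed progress indicators of Arjevani et al. (2023). Counting lucky samples along causal paths follows Woodworth et al. (2021).

## 3 Asynchronous System Model

A server and $m\ge2$ devices minimize $F=\frac1m\sum_iF_i$. Each device accesses its data through an *oracle*, which answers a query using fresh randomness. The data is *IID* if all devices have the same oracle.

A call on device $i$ takes time $h_i$. A *job* consists of an initial download, $K_i$ consecutive calls, and one upload. A device runs one job at a time, and it may ignore answers or idle between jobs. Devices are *identical* if $h_i=1$ and $K_i=K$ for all $i$.

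A download returns everything uploaded up to and including that instant, and does not change the state of the server. The *lead* of a call is the number of calls left in its job, including itself. A *refresh at lead $a$* is an additional download just before the call of lead $a$. We identify time slots with leads. Lead $K_i$ means the initial download, and lead $0$ means no download. A *continuous* protocol downloads before every call.

The *schedule* says which device starts a job at which time. It contains at least one job and is fixed in advance, possibly at random. We condition on it throughout. Queries, messages and refresh decisions may be randomized and fully adaptive. Messages and computation outside the oracle take no time. The server produces the output, and the *running time* is a deterministic bound on the time of the last upload.

One protocol *simulates* another if their outputs have the same distribution on every instance under consideration. The *slowdown* is the ratio of their running times.

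For identical devices, protocols without refreshes are equivalent to synchronous ones. Indeed, assign a job that uploads at time $U$ to round $\lceil U/K\rceil$. Each device then has at most one job per round, and each job depends only on earlier rounds.

## 4 Staleness-aware Refresh Scheduling

In this section, we present two simulations and one optimization method, each with a matching lower bound. A *finite-sum oracle* takes a point and the index of a component held by the device, and returns the gradient of that component.

### 4.1 Geometric Time Slots on Devices

The first method stretches the upload times by a factor of about $\rho$ and leaves the jobs unchanged. Information then arrives early relative to the calls that need it. One refresh can therefore serve a whole geometric range of leads.

**Theorem 1.**

**(a)** *For arbitrary oracles, speeds and job lengths, every protocol with running time $T$ is simulated by one with running time at most $2\rho T$. The latter runs the same jobs on the same devices and refreshes only at the leads $\lfloor K_i/\rho^j\rfloor$, $j=1,\dots,r$.*

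**(b)** *Let the devices be identical, let $m$ divide $K$, and let $R\ge2$ be an integer. There is a distribution over smooth nonconvex finite sums, with components split among the devices, on which a continuous protocol always finds a global minimizer in time $(R+1)K$. For every $r$, a protocol with at most $r$ refreshes per job and running time at most $\rho RK/3$ achieves $\|\nabla F\|<1/5$ with probability at most $1/100$.*

### 4.2 Job Merging on the Server

With IID data, work can move between devices. The server merges consecutive jobs into one list of calls and cuts that list into pieces whose lengths come from a menu. Each piece becomes a job with at most one refresh.

**Theorem 2.** *Let the data be IID, let the devices be identical, and let $r\in\{0,1,\dots,\infty\}$.*

**(a)** *Every protocol with running time $T$ is simulated by one with running time at most $30\sqrt{\Lambda_r}\,T$ and at most one refresh per job. Its refreshes use a menu of at most $r$ leads that depends only on $m$, $K$ and $r$.*

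**(b)** *Let $m$ divide $K$, and let $R\ge2$ be an integer. There is a distribution over smooth nonconvex finite sums, with all components held by all devices, on which a continuous protocol always finds a global minimizer in time $(R+1)K$. Consider a protocol with at most one refresh per job and at most $r$ distinct refresh leads in each execution. If its running time is at most $\sqrt{\Lambda_r}\,RK/40$, it achieves $\|\nabla F\|<1/5$ with probability at most $1/100$.*

### 4.3 Multi-scale Model Update

The hard instances above are designed to exploit staleness. We next show that the exponent of Theorem 2 also arises in a standard problem class. A call on device $i$ now takes two points, draws a fresh sample $\xi$, and returns $g_i(\cdot;\xi)$ at both points.

**Assumption 1 (Bounded gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Unbiased gradients with bounded variance).** $\mathbb E g_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

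**Assumption 3 (Mean-squared smoothness).** $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 4 (Similarity).** Each $\nabla F_i-\nabla F$ is $\delta$-Lipschitz. For IID data, $\delta=0$.

The method estimates the current gradient by an old, accurate gradient plus corrections along the path since then. Recent parts of the path are short and use late refreshes. Older parts are long and use earlier refreshes.

For $0\le j\le r$, let $\ell_j$ be the largest power of two not exceeding $\max\{1,K/\rho^j\}$. Let $\ell_{-1}=A$ be a positive multiple of $\ell_0$. A *level-$j$ block* is an interval $[e-\ell_j,e]$, where $e$ is a positive multiple of $\ell_j$. Put

$$p_j(t)=\max\{0,\ \ell_j(\lfloor t/\ell_j\rfloor-1)\},\qquad -1\le j\le r.$$

**Algorithm 1** (step length $\eta$; number of steps $S$, a multiple of $\ell_r$; $x_0=0$).

1. *Anchors.* For each multiple $e\in[0,S]$ of $A$, run $mA/\ell_0$ jobs that each draw $\ell_0$ gradients at $x_e$. Let $G_e$ be their mean.
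2. *Corrections.* For each $0\le j\le r$ and each level-$j$ block $I=[e-\ell_j,e]\subseteq[0,S]$, run $\lceil m\ell_j/\ell_0\rceil$ jobs that each draw $\ell_j$ samples of $g_i(x_e;\xi)-g_i(x_{e-\ell_j};\xi)$. Let $D_I$ be their mean.
3. *Steps.* For each multiple $u\in[0,S)$ of $\ell_r$, one job performs the following for $t=u,\dots,u+\ell_r-1$:

$$v_t=G_{p_{-1}(t)}+\sum_{j=0}^r\ \sum_{\substack{I\text{ of level }j\\ I\subseteq[p_{j-1}(t),\,p_j(t)]}}D_I+\sum_{k=p_r(t)}^{t-1}d_k,\tag{1}$$

$$x_{t+1}=x_t-\eta\,v_t/\|v_t\|,\qquad d_t=g_i(x_{t+1};\xi_t)-g_i(x_t;\xi_t).$$

4. *Output.* Return $\hat x=x_t$ for a uniformly random $t\in\{0,\dots,S-1\}$.

If $v_t=0$, any unit direction is used. Anchor jobs and level-0 jobs use only their initial download. A level-$j$ job with $j\ge1$ refreshes at lead $\ell_j$, and step jobs download as level-$r$ jobs do. Appendix A.4 gives the timetable. The server can sum the completed terms of (1), so each message needs only $O(1)$ vectors.

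Define

$$\mathcal T_r=\frac{\sigma^2}{m\epsilon^2}+\frac{L\Delta\sigma}{m\epsilon^3}+\frac{L\Delta}{\epsilon^2}\left(1+\sqrt{\frac{K}{m^{r/(r+1)}}}\right).$$

**Theorem 3.** *Let the devices be identical, and let Assumptions 1–4 hold.*

**(a)** *With suitable parameters, Algorithm 1 uses at most one refresh per job, from a menu of at most $r$ leads, and achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ in time*

$$O\Big((r+1)^{3/2}\big(K+\mathcal T_r+\delta\Delta K/\epsilon^2\big)\Big).$$

**(b)** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le c\min\{\sqrt{L\Delta},\sigma/\sqrt{mK}\}$. Fix any menu of at most $r$ leads, possibly depending on all problem parameters. Suppose a protocol refreshes only at these leads, any number of times per job, and achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all IID instances in sufficiently high dimension. Then its running time is $\Omega(\mathcal T_r/\log m)$.*

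In the range of (b), $K\le\mathcal T_r$. Taking $r>\lceil\log_2m\rceil$ is unnecessary, since $\rho\le2$ already at that value. For IID data, the two parts therefore match up to powers of $\log m$.

## 5 Comparison of Refresh Policies

In this section, we compare policies through their proved guarantees on identical devices.

*Linear speedup* means running time $\tilde O(L\Delta\sigma/(m\epsilon^3))$. Consider IID data in the range of Theorem 3(b), with $\epsilon\le\min\{\sigma/m,L\Delta/\sigma\}$. Up to logarithms, linear speedup is then possible exactly when $K\lesssim\sigma^2/(m\rho\epsilon^2)$. Optimizing $K$ within this range gives

$$\tilde\Theta\big(m^{1/(r+1)}\,L\Delta/(\sigma\epsilon)\big)$$

uploads per device. The table lists the orders of the optimal worst-case slowdowns and, up to logarithms, of these upload counts.

| Policy | Slowdown, non-IID | Slowdown, IID | Uploads, in units of $L\Delta/(\sigma\epsilon)$ |
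|---|---|---|---|
| No refresh, or synchronous | $m$ | $\sqrt m$ | $m$ |
| One refresh, one common slot | $\sqrt m$ | $m^{1/4}$ | $\sqrt m$ |
| One refresh, $\log_2m$ slots | $\sqrt m$ | $\sqrt{\log m}$ | $1$ |
| $\log_2m$ refreshes per job | $1$ | $1$ | $1$ |

With IID data, the gain comes from using different slots in different jobs. On every task, a fixed geometric menu comes within $O(\sqrt{\log m})$ of any learned policy. With non-IID data, learning the slot cannot improve the order of the worst-case slowdown, and only further refreshes can.

## 6 Conclusion

We have determined the worst-case cost of limiting mid-training downloads up to absolute constants, and the corresponding nonconvex minimax rate up to logarithms. Geometric slots concentrated near the end of the job are optimal in each setting.

The results concern a limit on upload frequency and do not model transmission delay. The general simulations may use large messages, and the IID constructions may leave calls unused. Data-dependent schedules and the optimal dependence on $\delta$ are not covered.

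## Appendix

### A.1 Details for the Simulations

Number the jobs of the given protocol by upload time, $U_1\le\dots\le U_N\le T$. A call *needs* the earlier calls of its own job and all jobs uploaded by its start time. Draw the internal randomness in advance and share it. If every call is executed with access to everything it needs, the original execution is reproduced exactly.

**Proof of Theorem 1(a).** Let $D_k$ be the duration of job $k$. Move its upload to

$$U'_k=\rho U_k+\rho^{-r}\sum_{l\le k}D_l .$$

Upload times and the gaps between them do not decrease, so the new schedule is feasible. Since $\sum_lD_l\le mT$, we have $U'_N\le2\rho T$.

Consider a call of lead $a$ in job $k$ on device $i$. Let $j\le r$ be the largest index with $a\le K_i/\rho^j$. The download at lead $\lfloor K_i/\rho^j\rfloor$ precedes the call, and it occurs no earlier than $U'_k-D_k/\rho^j$.

If the call needs job $l$, then $U_k-U_l\ge ah_i$ and $l<k$. If $j<r$, then $\rho a>K_i/\rho^j$, so

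$$U'_k-U'_l\ge\rho ah_i>D_k/\rho^j.$$

If $j=r$, the second term of $U'_k$ gives $U'_k-U'_l\ge D_k/\rho^r$. In both cases the download contains job $l$. ∎

**Lemma 1.** *A timetable of $N$ jobs of duration $K$ on arbitrarily many devices, ending at time $T$, can be moved to $m$ devices so that it ends by $T+NK/m$. Every upload that preceded a download still does. Any $m$ jobs that are consecutive in upload order go to distinct devices.*

*Proof.* Delay the $k$-th job in upload order by $(k-1)K/m$ and give it to device $k\bmod m$. Uploads on one device are now at least $K$ apart. A job that downloads the upload of another job comes later in the order, so it is delayed more. ∎

**Proof of Theorem 2(a).** Suppose first that $r+1\le\log_2m$. Then $\rho\ge2$, and $(r+1)\rho\le\min\{m,2\Lambda_r\}$. Put $X=\sqrt{(r+1)\rho}$ and $s=\lceil X\rceil\le m$. All new jobs upload their full transcripts.

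*Merging.* Split the jobs into $n=\lceil N/s\rceil$ consecutive groups of at most $s$ jobs. Since $N\le mT/K$ and $T\ge K$, we have $n\le2mT/(sK)$. Let $E_g$ be the last upload time in group $g$, with $E_0=0$, and set $V_g=s(E_g+E_{g-1})$.

List the calls of each group by their original start times. The *rank* of a call is its position counted from the end of its list. Suppose a call of rank $a$ in group $G$ needs a job in group $g<G$. Then the call started at time at least $E_{g-1}$, so

$$a\le s(E_G-E_{g-1})\le V_G-V_g.\tag{2}$$

The second inequality uses $E_{G-1}\ge E_g$. Everything else that the call needs comes earlier in its own list.

*Cutting.* Let $t_j=\lceil K/\rho^j\rceil$ for $0\le j\le r$. Cut each list into pieces, starting from its end. The first piece cut has length $t_r$. When $q$ ranks are covered, the next piece has as its length the largest $t_j\le q$. Pad the final piece cut with dummy calls.

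For $j\ge1$, this rule selects $t_j$ only while $t_j\le q<t_{j-1}$. Since $t_{j-1}\le\lceil\rho\rceil t_j$, that happens at most $\rho$ times. The rule selects $t_0=K$ at most $s-1$ times. Each list therefore has at most $s+r\rho$ pieces.

*Timing.* Put $W_g=2V_g+g\rho K/m$, and start the call of rank $a$ in group $g$ at time $W_g-a$. A piece of length $t_j$ forms the last $t_j$ calls of a new job, which downloads at lead $t_j$. Since $W_g\ge2sK$, no job starts before time $0$. Each piece downloads when the preceding piece of its list uploads.

The piece containing rank $a$ extends at most to rank

$$\max\{2a,t_r\}\le2a+\rho K/m.$$

In group $G$, its download therefore occurs no earlier than $W_G-2a-\rho K/m$. By (2), this is at least $W_g$ for every earlier group $g$ that the call needs. So the simulation is exact.

*Cost.* Lemma 1 gives running time at most

$$W_n+n(s+r\rho)\frac Km\le\Big(4s+2+\frac{2(r+1)\rho}s\Big)T\le12XT.$$

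This is at most $12\sqrt{2\Lambda_r}\,T$. If $r+1>\log_2m$, use the construction with $\lfloor\log_2m\rfloor-1$ slots instead. Its ratio is below $4$, so $X^2\le4\log_2m\le6\Lambda_r$. Finally, $12\sqrt6<30$. ∎

### A.2 Details for the Hard Instances

Take a finite directed acyclic graph with node set $\mathcal V$. The variable is $x=(x_v)_{v\in\mathcal V}$ with $x_v\in\mathbb R^d$. Draw independent uniform unit vectors $u_v\in\mathbb R^d$.

Let $\psi(z)=\sqrt{1+\|z\|^2}-1$. Let $\beta(z)\in[0,1]$ be a fixed smooth nonincreasing function of $\|z\|$, equal to $1$ for $\|z\|\le1/4$ and to $0$ for $\|z\|\ge1/2$. Define $B_v(x)=\beta(x_v-u_v)$ and

$$P_v=\big(\psi(x_v-u_v)-\psi(x_v)-1\big)\prod_{v'\to v}B_{v'}^2,\qquad \phi_v=\psi(x_v)+P_v,\qquad\Phi=\sum_v\phi_v.$$

The first factor of $P_v$ lies in $[-2,0]$, because $\psi$ is 1-Lipschitz.

**Lemma 2.** *The point $u=(u_v)$ minimizes $\Phi$, and $\Phi(0)-\Phi(u)\le|\mathcal V|$. If $\|x_v-u_v\|>1/4$ for some $v$, then $\|\nabla\Phi(x)\|>1/5$.*

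*Proof.* Each $\phi_v(x)$ is a convex combination of $\psi(x_v)$ and $\psi(x_v-u_v)-1$. Thus $\phi_v\ge-1=\phi_v(u)$. Also $\phi_v(0)\le0$.

For the last claim, take a topologically first $v$ with $\|x_v-u_v\|>1/4$. Its predecessors have $B_{v'}=1$. As a function of $x_v$ alone, $\Phi$ is a constant plus

$$\psi(x_v-u_v)-\gamma\beta(x_v-u_v)^2,\qquad\gamma\ge0.$$

Its radial derivative about $u_v$ is at least that of $\psi$, which exceeds $1/\sqrt{17}$. ∎

We use two oracles. The *component oracle* returns $\nabla\phi_v(x)$ on query $(v,x)$.

The *chain oracle* is defined on the path $1\to\dots\to n$. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $Q_v=\sum_{v'\ge v}B_{v'}^2$ and $\Theta_v=\chi(Q_v)$. The oracle draws independent $z_v\sim\mathrm{Bernoulli}(p)$ and returns gradients of

$$f(x;z)=\Phi(x)+\sum_v(z_v/p-1)\,\Theta_v(x)P_v(x).$$

**Lemma 3.** *The chain oracle is unbiased for $\nabla\Phi$. For an absolute constant $C$, its variance is at most $C(1/p-1)$, and it satisfies Assumption 3 with $L^2=C/p$.*

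*Proof.* Unbiasedness is immediate. Let $a=(a_v)$ be a direction, and set $B_0=1$ and $a_0=0$. The first two derivatives of $\psi$ and $\beta$ are bounded independently of $d$. Hence

$$|P_v|+\|\nabla P_v\|=O(B_{v-1}),\qquad\|\nabla^2P_v\,a\|=O(\|a_{v-1}\|+\|a_v\|).$$

The block tridiagonal matrix $\nabla^2\Phi$ has norm $O(1)$.

If $Q_v\ge1$, then $\Theta_v$ and its first two derivatives vanish. If $Q_v<1$, they are $O(1)$, since $\|\nabla Q_v\|=O(\sqrt{Q_v})$ and $\nabla^2Q_v$ is block diagonal with bounded blocks. The indices with $Q_v<1$ form a suffix, on which $\sum B_{v-1}^2\le2$. The product rule gives

$$\sum_v\|\nabla(\Theta_vP_v)\|^2=O(1),\qquad\sum_v\|\nabla^2(\Theta_vP_v)\,a\|^2=O(\|a\|^2).$$

Independence of the $z_v$ now yields the variance bound and $\mathbb E\|\nabla^2f(x;z)a\|^2\le C\|a\|^2/p$. Integrating along a segment and applying Jensen's inequality gives Assumption 3. ∎

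In an *ideal execution*, each device and the server hold a set of *known* nodes, initially empty. A message passes on the whole set of its sender. The oracle computes its answer with $B_v$ replaced by $0$ for every $v$ unknown to the caller. It *reveals* nodes to the caller as follows.

- The component oracle reveals the queried node if all its predecessors are known.
- The chain oracle, called by a device that knows $1,\dots,k$, reveals $k+1$ if $z_{k+1}=1$.

Known sets are closed under taking ancestors, and a call reveals at most one node. An answer depends on $u_v$ only if $v$ is known after the call. For the chain oracle, this holds because $P_v=0$ for $v>k+1$ and $\Theta_{k+1}=1$, so $P_{k+1}$ has coefficient $z_{k+1}/p$.

**Lemma 4.** *Let a protocol on identical devices have running time $T$. The probability that its output has $\|\nabla\Phi\|\le1/5$ is at most the probability that the server knows every node at the end of the ideal execution, plus $2|\mathcal V|(2mT+1)/d$.*

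*Proof.* Say that $x$ *touches* $v$ if $\|x_v-u_v\|\le1/2$. This requires $x_v\ne0$ and $\langle u_v,x_v/\|x_v\|\rangle^2\ge3/4$. For a fixed $x$, its probability is at most $2/d$ by Markov's inequality.

Fix $v$ and all randomness except $u_v$, and compare the ideal executions for two values of $u_v$. By induction over time, a party that does not know $v$ in one execution has the same history and known set in both. Indeed, its answers have not involved $u_v$, and its messages came from parties that did not know $v$. Timing carries no further information, since upload times are fixed and downloads are initiated by the receiver.

A query point or output whose author does not know $v$ therefore touches $v$ with probability at most $2/d$. Take a union bound over all nodes and the at most $2mT+1$ points. Outside this event, each discarded $B_v$ vanishes near the relevant query point, so the real and ideal executions coincide. If the server misses a node, its output does not touch that node, and Lemma 2 applies. ∎

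### A.3 Lower Bounds for the Simulations

Let $w=K/m$ and $N=mR$. The nodes are the pairs $(k,a)$ with $1\le k\le N$ and $1\le a\le K$. We call $k$ the *stage* and write $e_k=(k,1)$. The predecessors of $(k,a)$ are $(k,a+1)$ and $e_{k-\lceil a/w\rceil}$, whenever they exist. This graph has the following property.

> **(P)** If $1\le i\le m$ and $i<k$, then $e_{k-i}\to(k,iw)\to\dots\to(k,1)=e_k$ is a path.

Take $F=\Phi$ with the component oracle. For Theorem 1, only device $k\bmod m$ holds the components of stage $k$, and $F_i$ is $m$ times the sum of the components of device $i$. For Theorem 2, every device holds all components.

A continuous protocol runs stage $k$ on device $k\bmod m$ and uploads at time $K+(k-1)w$. At lead $a$, it has the vectors of the predecessors of $v=(k,a)$. It queries $\phi_v$ with those vectors in place and $x_v=0$. Block $v$ of the answer is $-u_v/\sqrt2$. The protocol thus finds $u$ within time $(R+1)K$.

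Choose $d$ so that the error term of Lemma 4 is at most $1/100$ for all $T\le mRK$. It remains to bound the length $T=sNw=sRK$ of an ideal execution in which the server learns every node. By (P) with $i=1$, the graph contains a path of $Nw$ nodes, so $s\ge1$.

**Proof of Theorem 1(b).** Let $U_k$ be the time at which the server learns $e_k$, with $U_0=0$. Choose $k\in\{0,\dots,N\}$ minimizing $U_k-2swk$. Comparison with index $N$ gives $k\ge N/2\ge m$. Comparison with index $k-i$ gives

$$U_k-U_{k-i}\le2swi\qquad(1\le i<m).$$

The upload at $U_k$ comes from the owner of stage $k$. For $1\le i<m$, that device can learn $e_{k-i}$ only through a download at time at least $U_{k-i}$. By (P), it then needs $iw$ more calls. It therefore downloads between $iw$ and $2siw$ time units before $U_k$.

Put $b=\lfloor2s\rfloor+1\le3s$, and suppose $b^{r+1}\le m$. Taking $i=1,b,\dots,b^r$ gives $r+1$ downloads whose leads lie in the disjoint intervals $[b^jw,b^{j+1}w)\subseteq(0,K)$. All of them are refreshes of the job ending at $U_k$, which is impossible. Hence $b>\rho$, and $s>\rho/3$. ∎

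**Proof of Theorem 2(b).** Let $C_k$ be the first time at which some device knows $e_k$, with $C_0=0$. Let $\mu(y)$ be the sum of the leads of all refreshes whose lead is at most $y$. We first show that every scale requires many refreshes.

Fix an integer $i\ge32s$ such that $y=16siw<K$. Then $y\le i^2w/2$. Split the stages into $\lfloor N/(4i)\rfloor\ge N/(8i)$ consecutive blocks of $4i$ stages, discarding any remainder. Call the block $k+1,\dots,k+4i$ *short* if its window $W=(C_k,C_{k+4i}]$ has length at most $y$. The windows are disjoint and have total length at most $sNw$. So at least $N/(16i)$ blocks are short.

In a short block, consider the two sets

$$\mathcal X=\{(k+i+l,a):1\le l\le i,\ a\le iw\},\qquad \mathcal Y=\{(k+3i+l,a):1\le l\le i,\ a\le iw\}.$$

Each has $i^2w$ nodes. By (P), any call revealing one of these nodes starts after $C_k$. Moreover, every node of $\mathcal X$ is an ancestor of every node of $\mathcal Y$.

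The first device to know $e_{k+4i}$ knows all of $\mathcal Y$. It revealed at most $y$ of these nodes itself. At least $i^2w/2$ of them were therefore revealed by distinct calls in jobs that upload within $W$.

Consider one such call. Its device knows all of $\mathcal X$ but has made at most $y<i^2w$ calls within $W$. It must have downloaded within $W$ before the call. Since $y<K$, its job began before $W$. So this download is the refresh of that job, and its lead is at most $y$. A refresh at lead $a$ is followed by only $a$ calls of its job.

Summing over the short blocks gives

$$\mu(y)\ge\frac N{16i}\cdot\frac{i^2w}2=\frac{Ny}{512s}.$$

Put $y_0=16sw\lceil32s\rceil\le528s^2w$. Rounding $y/(16sw)$ down to an integer yields

$$\mu(y)\ge\frac{Ny}{1024s}\qquad\text{for all real }y\in[y_0,K).\tag{3}$$

If $y_0\ge K$, then $528s^2\ge m>\Lambda_r$, and we are done. Otherwise, (3) shows that some lead at most $y_0$ is used. Let $y_1<\dots<y_{q-1}$ be the leads used in $(y_0,K)$, and put $y_q=K$. Then $q\le r$.

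The function $\mu$ is constant on $[y_{j-1},y_j)$, so by (3) it is at least $Ny_j/(1024s)$ there. There are at most $mT/K=sN$ refreshes, and each contributes exactly $1$ to $\int_0^\infty\mu(y)y^{-2}dy$. Hence

$$sN\ge\int_{y_0}^K\frac{\mu(y)}{y^2}\,dy\ge\frac N{1024s}\sum_{j=1}^q\Big(\frac{y_j}{y_{j-1}}-1\Big).$$

The $q+1$ ratios $y_0/w,\ y_1/y_0,\ \dots,\ y_q/y_{q-1}$ have product $m$. The AM–GM inequality gives

$$1552s^2\ge\Big(\frac{y_0}w-1\Big)+\sum_{j=1}^q\Big(\frac{y_j}{y_{j-1}}-1\Big)\ge\Lambda_q\ge\Lambda_r.$$

Thus $s>\sqrt{\Lambda_r}/40$. ∎

### A.4 Convergence Analysis

**Proof of Theorem 3(a).** Let $A$ be the least positive multiple of $\ell_0$ that is at least $64\sigma^2/(m\epsilon^2)$. The definitions give

$$\frac K2<\ell_0\le K,\qquad\frac{\rho K}{2m}<\ell_r\le1+\frac{\rho K}m,\qquad\ell_{j-1}\le2\rho\ell_j\quad(1\le j\le r).$$

They also give $p_{-1}(t)\le\dots\le p_r(t)\le t$ and $t-p_j(t)<2\ell_j$. Each $\ell_j$ divides $\ell_{j-1}$, so the terms of (1) telescope from $x_{p_{-1}(t)}$ to $x_t$.

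*Timetable.* First allow arbitrarily many devices. The step job for $u$ makes its last download at time $2u$ and uploads by $2(u+\ell_r)$. Thus $x_e$ is available at time $2e$ for each multiple $e$ of $\ell_r$.

The jobs for a level-$j$ block ending at $e$ download at time $2e$ and upload by $2(e+\ell_j)$. The same holds for an anchor at $e>0$, with $j=-1$. The anchor at $0$ runs during $[-K,0]$.

If step $t$ belongs to job $u$ and $p_j(t)>0$, then $p_j(t)+\ell_j\le u$. So every anchor and correction in (1) has been uploaded by time $2u$. The terms $d_k$ come from the current and preceding step jobs.

Shift all times by $K$. There are at most $(2r+5)m(S+A)/\ell_0$ jobs, so Lemma 1 gives running time $O((r+1)(S+A+K))$ on $m$ devices. In that lemma, break ties so that the jobs of each anchor or block are consecutive. Anchors and level-0 blocks then use all devices equally, and their estimates are unbiased for $F$.

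*Estimation error.* The other terms of (1) cover fewer than $2\ell_0\le2K$ steps, each of length $\eta$. By Assumption 4, their total bias has norm at most $2\delta\eta K$.

The sampling errors are martingale differences with deterministic coefficients, so their variances add. The contributions are as follows.

- The anchor contributes at most $\sigma^2/(mA)\le\epsilon^2/64$.
- A level-$j$ block uses at least $m\ell_j^2/\ell_0$ samples, so it contributes at most $L^2\eta^2\ell_0/m$. There are at most $2A/\ell_0$ blocks of level $0$ and at most $4\rho$ of each other level.
- Each of the at most $2\ell_r$ terms $d_k$ contributes at most $L^2\eta^2$.

Consequently,

$$\mathbb E\|v_t-\nabla F(x_t)\|\le\frac\epsilon8+\eta\Gamma,\qquad\Gamma=L\sqrt{2+\frac{128\sigma^2}{m^2\epsilon^2}+\frac{4(r+1)\rho K}m}+2\delta K.$$

*Descent.* Assumption 3 makes $F$ $L$-smooth, so

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+L\eta^2/2.$$

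Set $\eta=\epsilon/(8\Gamma)$, and let $S$ be the least positive multiple of $\ell_r$ that is at least $32\Gamma\Delta/\epsilon^2$. Summing over $t$ gives

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\eta S}+\frac\epsilon2+\frac\epsilon{16}<\epsilon.$$

Substituting $S$ and $A$ into the running time proves the claim. ∎

**Proof of Theorem 3(b).** We use Theorem 3 of Arjevani et al. (2023). For $\epsilon\le c\sqrt{L\Delta}$ and sufficiently high dimension, it states that under Assumptions 1–3 every randomized algorithm needs $\Omega(L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ two-point calls in the worst case to reach $\mathbb E\|\nabla F\|\le\epsilon$. A protocol with running time $T$ makes at most $mT$ calls. This gives the first two terms of $\mathcal T_r$.

*Scaling.* For the other terms, use the chain oracle with the losses $10\epsilon\lambda f(x/\lambda;z)$, where

$$\lambda=\frac{10\epsilon\sqrt{C/p}}L,\qquad n=\Big\lfloor\frac\Delta{10\epsilon\lambda}\Big\rfloor=\Big\lfloor c_1\frac{L\Delta\sqrt p}{\epsilon^2}\Big\rfloor,\qquad c_1=\frac1{100\sqrt C}.$$

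If $p\ge1/(mK)$ and $c$ is small enough, Lemmas 2 and 3 give Assumptions 1–3.

We may assume $T\le\mathcal T_r$ and take $d$ so that the error term of Lemma 4 is at most $1/4$. Let every job refresh at every lead of the menu, ignoring the downloads it did not request. The communication pattern is now fixed.

Let $Z$ be the number of nodes that the server finally knows in the ideal execution. The accuracy guarantee implies that the output has $\|\nabla F\|\le2\epsilon$ with probability at least $1/2$. For $n\ge1$, Lemma 4 then gives $\Pr(Z=n)\ge1/4$. Therefore

$$c_1L\Delta\sqrt p/\epsilon^2\le n+1\le4\,\mathbb EZ+1,\tag{4}$$

and this also holds trivially when $n=0$. With $p=1$ we have $Z\le T$, so $T=\Omega(L\Delta/\epsilon^2)$. If $\rho K<m$, this finishes the proof. Assume from now on that $\rho K\ge m$.

*A scale that the menu misses.* One of the $r+1$ disjoint intervals $(K/\rho^{j+1},K/\rho^j)$, $0\le j\le r$, contains no lead of the menu. Write it as $(b/\rho,b)$, so that $1\le\rho K/m\le b\le K$. Choose

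$$p=\frac{\rho K}{mb^2}\in\Big[\frac1{mK},\frac1b\Big].$$

A call is *lucky* if the coin of the first node unknown to its caller equals $1$. If all nodes are known, use a dummy coin. These events are independent, each with probability $p$.

A *causal chain* is a sequence of calls in which each call reaches the next, either inside one job or through an upload followed by a download. By induction, $Z$ is at most the largest number of lucky calls on a causal chain.

Cut time into at most $2T/b$ half-open windows of length $b$, and assign calls to windows by start time. Within a window, split a causal chain into maximal runs belonging to one job. A run other than the first and last is preceded by a download and followed by the upload of its job, both inside the window. That download has lead less than $b$, and hence at most $b/\rho$.

All such middle runs thus lie among the last $b/\rho$ calls of their jobs. Over the whole execution, the expected number of lucky calls in this fixed set is at most

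$$p\cdot\frac b\rho\cdot\frac{mT}K=\frac Tb.$$

The first and last runs in a window each lie on one device. A device starts at most $2b$ calls in the window. If $Y_i$ counts the lucky ones on device $i$, then

$$\mathbb E\max_iY_i\le\ln\sum_i\mathbb Ee^{Y_i}\le\ln m+4pb\le\ln m+4.$$

Summing over windows gives $\mathbb EZ\le(17+4\ln m)T/b$. Multiply (4) by $b$ and use $b\le K\le T$ to obtain

$$c_1\frac{L\Delta}{\epsilon^2}\sqrt{\frac{\rho K}m}\le(69+16\ln m)\,T.$$

Since $\rho/m=m^{-r/(r+1)}$, this is the remaining term of $\mathcal T_r$. ∎
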